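\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\uu}{\hat u}

\begin{document}

\title{Information Saves Work: Limits on Localisation Against a Flow with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How much work can a swimmer in a flow save by finding out where it is? Welker and Pietzonka determined the cost of staying near a target without measurements and left feedback control open. We study their model, with a constant uniform flow and freely adjustable force and isotropic mobility, in $d$ dimensions. Both controls may respond to any finite number of arbitrary position measurements. We prove that, in natural units, the least work for mean squared deviation $V$ and measured information $I$ is $d^2/[(I+9d/8)V]$, up to an error of at most $18d/\sqrt V$. This gives the exact leading term whenever $(1+I)\sqrt V\to0$. If each nat of information is charged $k_\mathrm{B}T$, the total cost of high accuracy grows as $V^{-1/2}$, compared with $V^{-1}$ without feedback. We also determine the best accuracy for all positive work budgets and all information budgets, up to factors depending only on $d$. When information is abundant, it follows three different laws in one, two and higher dimensions.
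\end{abstract}

\maketitle

\noindent\textit{Introduction -} A rower holding her boat level with a jetty can afford careless strokes, as long as she looks at the bank now and then. In fog, every error stays with her. A microswimmer in a flow faces a similar choice. A high mobility makes propulsion cheap, but it also lets in thermal noise, which can be corrected only after it has been measured. In this letter, we determine the rate at which measured information can be exchanged for work in this task.

Our starting point is the work of Welker and Pietzonka~\cite{WP}. They proposed localisation in a constant flow as a minimal problem for the cost of accuracy, as distinct from the cost of precision described by the thermodynamic uncertainty relation~\cite{TUR}. For one dimension and protocols fixed in advance, they found the Pareto front between work and mean squared deviation. They named feedback and higher dimensions among the open extensions. We address both.

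Feedback has been studied in several related settings. Cocconi, Mahault and Piro derived dissipation--accuracy trade-offs for models of self-steering particles with constant speed~\cite{CMP1,CMP2}. Closed-loop protocols have been optimised for particles in harmonic traps~\cite{GM}, including the scheduling of costly measurements~\cite{Panizon}. In control theory, the least information needed for a given quadratic cost is known for linear systems with prescribed Gaussian noise~\cite{Tanaka}, and entropy-power bounds cover other noise distributions~\cite{KH}. There are also bounds on information rates in continuous time, for control-dependent noise~\cite{Nakahira} and for steady states of general passive dynamics~\cite{Leighton}. To our knowledge, none of these results gives the least work when the mobility is itself under feedback. In that case one control variable sets both the price of propulsion and the strength of the noise, and it can be switched off just after a favourable fluctuation.

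We obtain two results for constant uniform flows and unrestricted isotropic mobility. Both hold for arbitrary position measurements, which may be adaptive and non-Gaussian. Theorem~\ref{thm:main} gives the least work with an explicit error bound that is uniform in the information budget. At high accuracy and fixed information $I$, feedback divides the work found in Ref.~\cite{WP} by $1+8I/9$, and no protocol does better. Theorem~\ref{thm:dim} gives the entire trade-off between work, information and accuracy up to constant factors. It shows that information can replace work altogether in one dimension, whereas in three dimensions some work remains necessary for high accuracy however much is measured.

\bigskip
\noindent\textit{Model -} As in Ref.~\cite{WP}, we use units in which the protocol time, the flow speed and $k_\mathrm{B}T$ are one, so that the mobility equals the diffusivity $D\ge0$. Let $\uu\in\mathbb R^d$ be the unit vector pointing upstream. A propulsion force $f$ produces the swim velocity $v=Df$, and the position obeys
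\begin{align}\label{eq:langevin}
 \dot x(t)=v(t)-\uu+\sqrt{2D(t)}\,\xi(t),\qquad 0\le t\le1,
\end{align}
with standard Gaussian white noise $\xi$. The target is at the origin, and the starting point $x_0$ can be chosen freely.

A protocol includes finitely many measurement times $0<t_1<t_2<\dots<1$, which are fixed in advance but can be arbitrarily dense. The outcome $y_k$ is drawn from any distribution that depends on $x(t_k)$ and on the earlier outcomes. In particular, the controller can skip a measurement, or adapt its type, in view of what it has seen. The controls $f(t)$ and $D(t)$ are arbitrary measurable functions of time and of the outcomes recorded so far. We require only that $\int_0^1D\,\dd t$ and $(\int_0^1|v|\,\dd t)^2$ have finite means, which keeps $\langle|x(t)|^2\rangle$ bounded.

We abbreviate the combined time and ensemble average by $\E[A]=\int_0^1\langle A(t)\rangle\,\dd t$. The inaccuracy and the work are
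\begin{align}
 V=\E\big[|x|^2\big],\qquad W=\E[f\cdot v]=\E\big[D|f|^2\big].
\end{align}
The measured information is the usual sum of conditional mutual informations~\cite{HV}, in nats,
\begin{align}\label{eq:info}
 I=\sum_k I\big(x(t_k);y_k\,\big|\,y_1,\dots,y_{k-1}\big).
\end{align}
Without measurements and for $d=1$, this is the model of Ref.~\cite{WP}.

Let $W^*(V,I)$ be the infimum of the work over protocols with inaccuracy at most $V$ and information at most $I$. Likewise, let $V^*(W,I)$ be the infimum of the inaccuracy for given budgets $W$ and $I$. The information will enter through the combination
\begin{align}
 K=\frac Id+\frac98 .
\end{align}

The knowledge of the controller is the conditional distribution $\pi_t$ of $x(t)$ given the record. We denote its mean by $m$ and the trace of its covariance matrix by $P$, so that $V=\E[|m|^2+P]$. Between measurements, $\pi_t$ is translated and convolved with a Gaussian, and
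\begin{align}\label{eq:moments}
 \dot m=v-\uu,\qquad \dot P=2d\,D .
\end{align}

\bigskip
\noindent\textit{Scheduled Protocol -} We first construct a protocol in which only the force responds to the measurements. It combines a Gaussian sensor with linear feedback, a structure familiar from Ref.~\cite{Tanaka}. Set $t_a=5/(8K)$ and $t_b=1-1/(2K)$, so that $t_b-t_a=I/(dK)$, and define
\begin{align}\label{eq:s}
 s(t)=\begin{cases}
 \sqrt{1+2K(t_a-t)}, & t<t_a,\\
 1, & t_a\le t\le t_b,\\
 \sqrt{2K(1-t)}, & t>t_b .
 \end{cases}
\end{align}
This function decreases from $3/2$ to $0$, with $s\dot s=-K$ in the two outer phases. Its integral is $9/(8K)+I/(dK)=1$. For parameters $P_*,\gamma>0$, we start at $x_0=0$ and use
\begin{align}\label{eq:scheduled}
 D(t)=\frac{KP_*}{d\,s(t)},\qquad v(t)=\uu-\gamma\,m(t).
\end{align}

No measurements are made in the outer phases, where Eq.~\eqref{eq:moments} gives $P=P_*(3-2s)$. The middle phase is divided into intervals of length $\delta$. After each of them, the position is measured with isotropic Gaussian noise, whose variance is chosen to reduce $P$ from $P_*(1+2K\delta)$ to $P_*$. Each measurement yields the information $(d/2)\ln(1+2K\delta)\le dK\delta$, so the total is at most $I$. A plateau of the conditional variance followed by a final period without measurements also occurs in Panizon's optimal information engine~\cite{Panizon}.

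The estimate $m$ has zero mean. Its mean square $S=\langle|m|^2\rangle$ vanishes before $t_a$, increases by $2KP_*\delta$ at each measurement, and otherwise decays at rate $2\gamma$. Hence $S\le2KP_*\delta/(1-e^{-2\gamma\delta})$, which tends to $KP_*/\gamma$ as $\delta\to0$. The inaccuracy is $\int_0^1(P+S)\,\dd t$ and the work is $\int_0^1(1+\gamma^2S)D^{-1}\dd t$. Since $s\le1$ wherever $S>0$, they are bounded in this limit by
\begin{align}
 P_*\Big(1+\frac K\gamma\Big)\quad\text{and}\quad d\Big(\frac1{KP_*}+\gamma\Big),
\end{align}
respectively. We choose $\gamma=V^{-1/2}$ and let $P_*$ approach $V/(1+K\sqrt V)$ from below. This proves
\begin{align}\label{eq:upper}
 \frac{W^*(V,I)}d\le\frac1{KV}+\frac2{\sqrt V}.
\end{align}

\bigskip
\noindent\textit{Adaptive Protocols -} A general controller has many more options. It can swim in short bursts, during which a large uncertainty hardly contributes to $V$. It can use sensors that report only rare events, and it can wait for noise to carry it upstream. Our main result is that all of this affects only the second term of Eq.~\eqref{eq:upper}.

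\begin{theorem}\label{thm:main}
In the model \eqref{eq:langevin}--\eqref{eq:info}, for all $d\ge1$, $V>0$ and $I\ge0$,
\begin{align}\label{eq:main}
 -\frac{18d}{\sqrt V}\le W^*(V,I)-\frac{d^2}{(I+9d/8)\,V}\le\frac{2d}{\sqrt V}.
\end{align}
For $d=1$, the right-hand side can be replaced by zero.
\end{theorem}

The upper bound is Eq.~\eqref{eq:upper}. The lower bound rests on two balances. Appendix~\ref{app:entropy} relates the noise admitted by the swimmer to the information needed to remove it. Appendix~\ref{app:lower} constructs a bounded measure of how far downstream the swimmer is, which no measurement can lower on average, and combines the two. The improvement for $d=1$ comes from gating the mobility, so that the swimmer moves only while it believes itself to be downstream. It is proved in Appendix~\ref{app:gate}.

The lower bound is positive for $K\sqrt V<1/18$, and the ratio of the two bounds on $W^*$ tends to one as $K\sqrt V\to0$. The scheduled protocol is therefore asymptotically optimal in this regime. Restoring the flow speed $\tilde u$ and the protocol time $\tilde\tau$, the least work there is
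\begin{align}
 \tilde W\simeq\frac{d^2\,k_\mathrm{B}T}{I+9d/8}\,\frac{(\tilde u\tilde\tau)^2}{\tilde V}.
\end{align}
For $d=1$ and $I=0$ we recover $8/(9V)$, the high-accuracy end of the front of Ref.~\cite{WP}. A total of $9/8$ nats, or about $1.6$ bits, halves this work.

Information has its own thermodynamic price. Let us charge $k_\mathrm{B}T$ per nat, the ideal cost of measurement and erasure~\cite{SU}. The least total cost $C^*(V)=\inf_I[W^*(V,I)+I]$ then satisfies
\begin{align}\label{eq:total}
 \frac1{19\sqrt V}-\frac98\le\frac{C^*(V)}d\le\frac4{\sqrt V}.
\end{align}
For the upper bound, take $I=d/\sqrt V$ in Theorem~\ref{thm:main}. For the lower bound, either $K\ge1/(19\sqrt V)$, in which case the information alone costs enough, or the theorem gives $W^*\ge d/\sqrt V$. Feedback thus changes the exponent of the cost from $V^{-1}$ to $V^{-1/2}$, even after the information is paid for. An inverse square root was also found for the sensing and steering costs of a particular weakly steered particle without flow~\cite{CMP2}.

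Consider the example of Ref.~\cite{WP}, with $\tilde u=10\,\mu\mathrm{m/s}$, $\tilde\tau=1\,\mathrm s$ and $\tilde V=1\,\mu\mathrm m^2$ in one dimension, so that $V=0.01$. The optimal protocol without feedback needs $57.3\,k_\mathrm{B}T$. With $K=10$, the scheduled protocol needs less than $38.9\,k_\mathrm{B}T$, including the price of information. The gated protocol brings this total below $18.9\,k_\mathrm{B}T$.

\bigskip
\noindent\textit{Information-Rich Protocols -} When $I$ is comparable to $W$ or larger, the error term in Eq.~\eqref{eq:main} is no longer small. Rectified noise then competes with propulsion, as it does in information engines~\cite{Saha} and in swimmers that switch their friction after measuring their velocity~\cite{Huang}. How far this can go depends on the dimension.

\begin{theorem}\label{thm:dim}
In the same model, for all $W>0$ and $I\ge0$,
\begin{align}\label{eq:dim}
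 \frac1{V^*(W,I)}\asymp\begin{cases}
 K(K+W), & d=1,\\
 1+KW, & d=2,\\
 1+W\min\{K,W\}, & d\ge3.
 \end{cases}
\end{align}
Here $\asymp$ means that the ratio of the two sides lies between positive constants that depend only on $d$.
\end{theorem}

The proof is given in Appendices~\ref{app:dim} and~\ref{app:ratchet}. The three cases reflect the recurrence properties of random walks~\cite{Polya}, which also affect demons that search a spatial reservoir for bits~\cite{Spinney}. In one dimension, a freely diffusing particle returns to the target, where it can be immobilised. An inaccuracy of order $I^{-2}$ is then possible with arbitrarily little work. In two dimensions, return is marginal, and only the product of the two resources matters. In three dimensions, the particle tends to escape and has to be pushed. Information beyond $I\approx W$ then improves the accuracy by at most a constant factor.

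\bigskip
\noindent\textit{Conclusion -} We have extended the work--accuracy trade-off of Ref.~\cite{WP} to feedback control in any dimension. For $K\sqrt V\ll1$, the product $W^*V(I+9d/8)$ approaches $d^2$, and a Gaussian sensor with linear feedback attains this value. For general budgets, the optimal inaccuracy is known up to constant factors.

The sharp constants in Eqs.~\eqref{eq:total} and~\eqref{eq:dim} remain open. At $I=0$ and $d=1$, the exact front of Ref.~\cite{WP} is more precise than Eq.~\eqref{eq:main}. Our lower bounds remain valid if the range of mobilities is restricted, but the protocols that approach them use an unrestricted range. Equation~\eqref{eq:total} also depends on pricing the information \eqref{eq:info}. Autonomous controllers that recycle their correlations with the particle call for a different accounting~\cite{HS}. Such controllers, and flows that vary in space or time, are natural subjects for further work.

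\appendix

\section{Entropy balance}\label{app:entropy}

Consider any protocol with information at most $I<\infty$. As in Ref.~\cite{KH}, we describe non-Gaussian uncertainty by an entropy power. Let $h$ be the differential entropy of $\pi_t$, and set
\begin{align}
 N=\frac d{2\pi e}\exp(2h/d),
\end{align}
with $N=0$ for a point mass. Gaussians maximise entropy at given variance, so $N\le P$.

Condition on the record before a measurement, and let $i$ be the mutual information between the position and the new outcome. It is almost surely finite, and its averages sum to at most $I$. If $h$ is finite, the entropy after the measurement has conditional mean $h-i$. The conditional mean of $\ln N$ therefore drops by $2i/d$. A point mass is unchanged by a measurement, and convolution with a Gaussian makes the entropy finite. By induction, $\pi_t$ is almost surely either a point mass or a density with finite entropy.

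Between measurements we use two standard facts about the Fisher information $\J=\int|\nabla\pi_t|^2/\pi_t\,\dd x$~\cite{Stam,DCT}. De Bruijn's identity states that $\dot h=D\J$ under Gaussian convolution. Stam's inequality states that $N\J\ge d^2$. They give
\begin{align}\label{eq:Ndot}
 \dot N=\frac2dND\J\ge2d\,D .
\end{align}
Both apply once some diffusion has occurred since the last measurement, and hence at almost every time with $D>0$. We set $D\J=0$ when $D=0$.

\begin{lemma}\label{lem:entropy}
Let $G(t,N)=c(t)\,\Gamma(N/\rho(t))$, where $c$ and $\rho$ are absolutely continuous on $[0,1]$, with $0\le c\le1$, $c(1)=0$ and $\rho>0$. Suppose that $\Gamma\in C^1[0,\infty)$, that $\Gamma(0)=0$, and that $z\Gamma'(z)$ is non-decreasing with values in $[0,1]$. Then
\begin{align}\label{eq:entropy}
 \E[2d\,D\,\partial_NG]\le\E[\dot N\,\partial_NG]\le\frac{2I}d-\E[\partial_tG],
\end{align}
where $\dot N$ is the derivative between measurements.
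\end{lemma}

\begin{proof}
The first inequality follows from Eq.~\eqref{eq:Ndot}. As a function of $\ln N$, $G$ is convex with slope between $0$ and $1$. By Jensen's inequality, a measurement lowers its conditional mean by at most $2i/d$. Between measurements, $G$ changes by at least $\int(\dot N\partial_NG+\partial_tG)\,\dd t$, since an upward jump of $N$ at the onset of diffusion could only increase it. Finally, $G=0$ at $t=0$ and at $t=1$. Summing all changes and averaging gives the second inequality. The averages exist because $G$ and $|\partial_tG|$ are bounded by constant multiples of $N$ and $(|\dot c|+|\dot\rho|)N$, and $\langle N\rangle\le\langle|x|^2\rangle$ is bounded.
\end{proof}

We use two functions of this kind. They vanish at zero and have the derivatives
\begin{align}
 \Gamma_1'(z)&=\begin{cases}(3-z)^2/4,&z\le1,\\1/z,&z\ge1,\end{cases}\\
 \Gamma_2'(z)&=\min\{1,1/z\}.
\end{align}
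The function $z(3-z)^2$ increases on $[0,1]$ to the value $4$ and decreases on $[1,3]$. Hence the lemma applies to both. With $a_+=\max\{a,0\}$, we also obtain
\begin{align}\label{eq:Gder}
 (3-z)_+^2\le4\Gamma_1'(z),\qquad\sqrt{(3-z)_+}\le2\Gamma_2'(z).
\end{align}
Both functions are concave. Their tangents at $z=1$ and $z=1/\sigma$, respectively, give
\begin{align}\label{eq:Gtan}
 \Gamma_1(z)\le z+\tfrac7{12},\qquad\Gamma_2(z)\le\sigma z-\ln\sigma
\end{align}
for $0<\sigma\le1$.

\section{Lower bound on the work}\label{app:lower}

Fix a protocol with inaccuracy at most $V$, information at most $I$ and finite work $W$. With $s$ from Eq.~\eqref{eq:s}, set
\begin{align}
 \sigma=\min\{1,s(t)\},\quad p=3-2\sigma,\quad z=\frac N{pV}.
\end{align}
Thus $\sigma=1$ until $t_b$, after which it decreases to zero with $\sigma\dot\sigma=-K$. Note that $\sigma^2p\le1$. Write $m_1=\uu\cdot m$, $v_1=\uu\cdot v$ and $q=m_1^2+P$. Then $q\ge N$ and $\E[q]\le V$.

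\medskip
\noindent\textit{Transport balance.} Define
\begin{align}
 \omega(a)&=\sigma\Big(3-\frac a{pV}\Big)_+,\\
 U&=\int_0^\infty\omega\big((m_1+r)^2+P\big)\,\dd r .
\end{align}
The function $U$ is bounded, non-negative and continuously differentiable in $(\sigma,m_1,P)$, and it vanishes at $t=1$.

By the law of total variance, a measurement cannot increase the conditional mean of $(m_1+r)^2+P$. Since $\omega$ is convex and non-increasing, a measurement cannot decrease the conditional mean of $U$. Between measurements, Eq.~\eqref{eq:moments} gives
\begin{align}\label{eq:Udot}
 \dot U=(1-v_1)\,\omega(q)+2d\,D\,\partial_PU+\dot\sigma\,\partial_\sigma U .
\end{align}

The integrand of $U$ is supported on an interval of length at most $2\sqrt{(3pV-P)_+}$. Using $P\ge N$ and Eq.~\eqref{eq:Gder},
\begin{align}\label{eq:UP}
 |\partial_PU|\le\frac{2\sigma\sqrt{(3-z)_+}}{\sqrt{pV}}\le\frac{4\sigma\,\Gamma_2'(z)}{\sqrt{pV}} .
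\end{align}
For $a<3pV$ we have $\partial_\sigma\omega(a)=3[1-a/(p^2V)]$. Therefore
\begin{align*}
 \partial_\sigma U\le3\int_{-\infty}^\infty\Big(1-\frac{r^2}{p^2V}\Big)_+\dd r=4p\sqrt V,
\end{align*}
whose integral over $\sigma\in[0,1]$ is $8\sqrt V$. We now integrate Eq.~\eqref{eq:Udot}, include the jumps at measurements, and use $U(1)-U(0)\le0$. The result is
\begin{align}\label{eq:balance}
 \E[\omega(q)]\le\E[v_1\omega(q)]+\E\big[2d\,D|\partial_PU|\big]+8\sqrt V .
\end{align}
The three averages describe the flow, the propulsion and the diffusion. We estimate them in turn, with the abbreviation $Z=\E[(1-\sigma)z]\le1$.

\medskip
\noindent\textit{Flow.} Since $1-\sigma/p=3(1-\sigma)/p$ and $q\ge N$,
\begin{align*}
 \omega(q)\ge3\sigma-\frac qV+3(1-\sigma)z .
\end{align*}
With $\int_0^1\sigma\,\dd t=1-1/(6K)$, this gives
\begin{align}\label{eq:flow}
 \E[\omega(q)]\ge2-\frac1{2K}+3Z .
\end{align}

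\medskip
\noindent\textit{Propulsion.} Take $G_1=\sigma^2p\,\Gamma_1(z)$. By $q\ge N$ and Eq.~\eqref{eq:Gder}, we have $\omega(q)^2\le4V\partial_NG_1$. The inequality of arithmetic and geometric means then yields
\begin{align}\label{eq:amgm}
 v_1\omega(q)\le\frac{KV}dD|f|^2+\frac{2d\,D\,\partial_NG_1}{2K}.
\end{align}
Before $t_b$, $\partial_tG_1=0$. After $t_b$ we use $\partial_\sigma z=2z/p$, the bound $z\Gamma_1'\le1$ and Eq.~\eqref{eq:Gtan} to find
\begin{align*}
 -\partial_tG_1&=K\big[6(1-\sigma)\Gamma_1(z)+2\sigma z\Gamma_1'(z)\big]\\
 &\le6K(1-\sigma)z+K\big[\tfrac72(1-\sigma)+2\sigma\big].
\end{align*}
Because $K\,\dd t=-\sigma\,\dd\sigma$, the last term integrates over $[t_b,1]$ to $7/12+2/3=5/4$. Lemma~\ref{lem:entropy} gives
\begin{align*}
 \E[2d\,D\,\partial_NG_1]\le\frac{2I}d+\frac54+6KZ=2K-1+6KZ .
\end{align*}
Inserting this into the average of Eq.~\eqref{eq:amgm},
\begin{align}\label{eq:prop}
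 \E[v_1\omega(q)]\le\frac{KVW}d+1-\frac1{2K}+3Z .
\end{align}

\medskip
\noindent\textit{Diffusion.} Take $G_2=\sigma\sqrt p\,\Gamma_2(z)$. Equation~\eqref{eq:UP} says that $|\partial_PU|\le4\sqrt V\,\partial_NG_2$. Using Eq.~\eqref{eq:Gtan} and $3(1-\sigma)p^{-3/2}\le1/\sqrt3$, we have
\begin{align*}
 \partial_\sigma G_2&=\frac{3(1-\sigma)\Gamma_2(z)+2\sigma z\Gamma_2'(z)}{\sqrt p}\\
 &\le\frac{\sigma N}{\sqrt3\,V}+\frac{2\sigma-3(1-\sigma)\ln\sigma}{\sqrt p}.
\end{align*}
To obtain $-\E[\partial_tG_2]$, we average this expression and integrate over $\sigma\in[0,1]$. The first term contributes at most $K/\sqrt3$, since $\E[N]\le V$. For the second, note that
\begin{align*}
 \partial_\sigma(\sigma\sqrt p)=\frac{3(1-\sigma)}{\sqrt p}=\sqrt p-\frac\sigma{\sqrt p}.
\end{align*}
An integration by parts shows that it contributes $3\int_0^1\sqrt p\,\dd\sigma-2=3\sqrt3-3<9/4$. As $2I/d+9/4=2K$, Lemma~\ref{lem:entropy} gives
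\begin{align}\label{eq:diff}
 \E\big[2d\,D|\partial_PU|\big]\le4\big(2+1/\sqrt3\big)K\sqrt V .
\end{align}

We insert Eqs.~\eqref{eq:flow}, \eqref{eq:prop} and~\eqref{eq:diff} into Eq.~\eqref{eq:balance}. The terms $3Z-1/(2K)$ cancel. Since $8\le64K/9$ and $8+4/\sqrt3+64/9<18$, we are left with
\begin{align}\label{eq:lower}
 1\le\frac{KVW}d+18K\sqrt V .
\end{align}
This is the lower bound of Theorem~\ref{thm:main}.

\section{Gated mobility in one dimension}\label{app:gate}

We prove $W^*\le1/(KV)$ for $d=1$. In the two outer phases, use Eq.~\eqref{eq:scheduled} with $\gamma=0$. For $I=0$ there is no middle phase, and $P_*=V$ gives the claim. Otherwise, let $L=t_b-t_a=I/K$.

In the middle phase, we fix $f=1/(KP_*)$ and keep $D=0$ except during short steps. In one step, the mobility is switched on with $\int D\,\dd t=a$, and a Gaussian measurement then resets $P$ from $P_*+2a$ to $P_*$. A step costs the work $f^2a$ and at most the information $a/P_*$. The estimate in the co-moving frame, $m+t-t_a$, changes only during steps. It performs a random walk from zero, with independent Gaussian increments $\eta_j$ of mean $fa$ and variance $2a$.

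Divide the middle phase into $n$ equal periods. In a short burst at the end of the $k$th period, make steps until the walk has reached the level $kL/n$. The total number of steps $\nu$ is the first passage time over $L$, which has finite mean. Each overshoot is at most $\eta_{\max}=\max_{j\le\nu}|\eta_j|$. Wald's identity gives
\begin{align*}
 \langle\eta_{\max}^4\rangle&\le\langle\nu\rangle\langle\eta_1^4\rangle=O(a^2)\langle\nu\rangle,\\
 L\le fa\langle\nu\rangle&\le L+\langle\eta_{\max}^4\rangle^{1/4}.
\end{align*}
As $a\to0$, these imply first that $a\langle\nu\rangle$ stays bounded, and then that $\langle\eta_{\max}^4\rangle\to0$ and $a\langle\nu\rangle\to L/f$. In this limit the middle phase costs the work $fL$ and at most the information $L/(fP_*)=I$. Together with the outer phases, the work is $1/(KP_*)$. Outside the bursts, $P=P_*(3-2s)$ and $|m|\le L/n+\eta_{\max}$.

To have finitely many measurement times, cap the total number of steps at $n'$ and give each burst $n'$ fixed time slots. The cap cannot increase either cost. As $n'\to\infty$, the estimates after the bursts converge in mean square to those without the cap. Indeed, up to step $\nu$ the walk is bounded above by $L+\eta_{\max}$ and below by its overall minimum, which has an exponential tail. For fixed $a$ and $n'$, the contribution of the bursts to the inaccuracy vanishes with their duration.

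We therefore choose, in this order, $n$ large, $a$ small, $n'$ large and the bursts short. The inaccuracy, work and information then exceed $P_*$, $1/(KP_*)$ and $I$ by arbitrarily little. Applying the construction with $P_*$ slightly below $V$ and a slightly smaller information budget completes the proof of Theorem~\ref{thm:main}.

\section{Limits on accuracy in each dimension}\label{app:dim}

Here we bound $1/V^*$ from above as stated in Theorem~\ref{thm:dim}. Fix a protocol within the budgets $V$, $W$ and $I$. Dividing Eq.~\eqref{eq:lower} by $V$ and using $18K/\sqrt V\le1/(2V)+162K^2$ gives
\begin{align}\label{eq:alld}
 \frac1V\le\frac{2KW}d+324K^2 .
\end{align}
This settles $d=1$.

For $d\ge2$, set $\ell=8\sqrt V$ and
\begin{align*}
 R(x)=\sqrt{\ell^2+|x-\ell\uu|^2},\qquad g(x)=\ln\frac{R(x)}\ell\ge0 .
\end{align*}
Then $|\nabla g|\le1/(2\ell)$, and the Hessian of $g$ has norm at most $\ell^{-2}$. Hence
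\begin{align*}
 g\le\frac{\ln2}2+\frac{|x|}{2\ell},\qquad-\uu\cdot\nabla g\ge\frac1{2\ell}-\frac{|x|}{\ell^2}.
\end{align*}
As $\E[|x|]\le\sqrt V$, we get $\E[g]\le1$ and $\E[-(1-t)\,\uu\cdot\nabla g]\ge1/(8\ell)$. It\^o's formula for $(1-t)g(x(t))$ now yields
\begin{align}\label{eq:ito}
 \frac1{64\sqrt V}\le1-\E\big[(1-t)D(f\cdot\nabla g+\Delta g)\big].
\end{align}
Direct differentiation shows that $\Delta g\ge(d-2)|\nabla g|^2$.

For $d\ge3$, completing the square in Eq.~\eqref{eq:ito} gives
\begin{align}
 \frac1{64\sqrt V}\le1+\frac W{4(d-2)},
\end{align}
regardless of the information. We use this bound for $W\le K$ and Eq.~\eqref{eq:alld} for $W\ge K$.

For $d=2$, we drop the term $\Delta g\ge0$. The vector field $b=(x-\ell\uu)/R$ satisfies $|b|\le1$ and $\nabla\cdot b\ge1/R\ge|\nabla g|$. At almost every time with $D>0$, integration by parts therefore gives
\begin{align*}
 \int|\nabla g|\,\pi_t\,\dd x\le-\int b\cdot\nabla\pi_t\,\dd x\le\sqrt\J .
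\end{align*}
The left-hand side is also at most $V^{-1/2}$. Since $f$ and $D$ are functions of the record, conditioning on it and applying the Cauchy--Schwarz inequality bounds the right-hand side of Eq.~\eqref{eq:ito} by $1+\sqrt{WB}$, where
\begin{align*}
 B=\E\big[(1-t)D\min\{\J,1/V\}\big].
\end{align*}
Apply Lemma~\ref{lem:entropy} to $G=(1-t)\Gamma_2(N/V)$. By Eq.~\eqref{eq:Ndot} and $N\J\ge1$,
\begin{align*}
 \dot N\partial_NG&=(1-t)D\min\{\J,N\J/V\}\\
 &\ge(1-t)D\min\{\J,1/V\},
\end{align*}
while $-\E[\partial_tG]\le\E[N]/V\le1$. Thus $B\le1+I$, and
\begin{align}
 \frac1{64\sqrt V}\le1+\sqrt{W(1+I)},
\end{align}
which is the required bound.

\section{Constructing the information-rich protocols}\label{app:ratchet}

It remains to bound $1/V^*$ from below. Passive drift from $x_0=\uu/2$ gives $V^*\le1/12$~\cite{WP}. Solving Eq.~\eqref{eq:upper} for $V$ gives
\begin{align*}
 \frac1{\sqrt{V^*}}\ge\sqrt{K^2+\frac{KW}d}-K\asymp\min\{W,\sqrt{KW}\}.
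\end{align*}
These two bounds settle $d\ge3$, and also $d\le2$ when $W\ge K$. For the remaining cases we need another protocol. Below, $C$ and $c$ denote positive absolute constants that may change from line to line.

\begin{lemma}\label{lem:ratchet}
Let $d\in\{1,2\}$, $0<\epsilon\le1$ and $\kappa=\epsilon+2-d$. For every integer $n\ge1$ there is a protocol with inaccuracy at most $5/n^2$, work at most $Cn\epsilon$ and information at most $Cn/\kappa$.
\end{lemma}

Suppose that $W<K$. For $d=1$, take $n=\lfloor I/C\rfloor$ and $\epsilon$ small enough to meet the work budget. For $d=2$ and $I>1$, take $\epsilon=\sqrt{W/K}$ and $n=\lfloor\sqrt{KW}/(2C)\rfloor$. Both budgets are then met, because $K\le2I$. If $n=0$ or $I\le1$, the right-hand side of Eq.~\eqref{eq:dim} is bounded and passive drift suffices. Theorem~\ref{thm:dim} thus follows from the lemma, which we now prove.

Set $\ell=1/n$ and start at the target. The swimmer drifts with $D=0$, except during short \emph{returns} that begin at the times $k/n$, for $1\le k<n$. During a return, let $\zeta$ be its position relative to the fluid element that was at the target when the return began. The flow does not enter the dynamics of $\zeta$. A return starts with $|\zeta|\le2\ell$ and aims to reach $|\zeta|\le\ell$. It consists of legs whose size is proportional to $|\zeta|$, in the spirit of the walk on spheres~\cite{Muller}.

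\medskip
\noindent\textit{Readings and legs.} Consider the net of points at radii $1.1^j$, $j\in\mathbb Z$, along both directions for $d=1$ and along $100$ equally spaced directions for $d=2$. A \emph{reading} reports ``home'' if $|\zeta|\le\ell$, which ends the return. Otherwise it reports, by a fixed rule, a net point $y$ with $|\zeta-y|\le|y|/8$. Every return begins with a reading.

After the report $y$, a \emph{leg} of strength $\beta\in\{\epsilon,12\}$ applies the force $f=-\beta y/|y|^2$. We rescale to $X=\zeta/|y|$ and $\theta=\int D\,\dd t/|y|^2$, and write $\hat y=y/|y|$. Then
\begin{align*}
 X_\theta=X_0-\beta\hat y\,\theta+\sqrt2\,B_\theta,\qquad|X_0-\hat y|\le\tfrac18,
\end{align*}
where $B_\theta$ is a standard Brownian motion.

Binary checks are made at the multiples of $2^{-M}$ in $(0,1)$, with $M$ chosen below. The \emph{level} of a time $\theta$ is the least $i\ge0$ for which $2^i\theta$ is an integer. A check of level $i$ stops the leg if
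\begin{align*}
 |X_\theta-\hat y|\ge r_i,\qquad r_i=\tfrac12-2^{-2-i/4}.
\end{align*}
If no check does so, the leg stops at $\theta=1$. Call the stopping time $T$. The mobility is then switched off and a new reading is taken. The work of the leg is $\beta^2T\le\beta^2$.

\medskip
\noindent\textit{Estimates for one leg.} All estimates are uniform in $X_0$. Suppose that $T$ has level $i\ge1$. Then $T-2^{-i}$ is zero or a check of lower level, so $X$ has moved by at least $r_i-r_{i-1}\ge c\,2^{-i/4}$ within the time $2^{-i}$. A union bound over the times of level $i$ shows that this has probability at most $C2^i\exp(-c\,2^{i/2})$. Therefore
\begin{align}\label{eq:level}
 \langle\text{level of }T\rangle\le C,
\end{align}
uniformly in $M$.

Let $T'$ be the earlier of $T$ and the exit time from the ball $|X-\hat y|<2/3$. The event $T'<T$ requires a displacement of at least $1/6$ within one grid interval. Its probability is at most $C2^M\exp(-c\,2^M)$. Moreover $\langle T'\rangle\ge c$, since no check stops the leg before $X$ leaves the ball of radius $1/4$ around $\hat y$.

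In the ball of radius $2/3$ we have $\hat y\cdot X\ge1/3$ and $|X|\le5/3$. There, the generator $\mathcal L=\Delta-\beta\hat y\cdot\nabla$ satisfies
\begin{align*}
 \mathcal L\ln|X|&=-\frac{\beta\,\hat y\cdot X+2-d}{|X|^2}\le-c(\beta+2-d),\\
 \mathcal L|X|^2&=2d-2\beta\,\hat y\cdot X\le-4\quad\text{if }\beta=12 .
\end{align*}
Define $\Phi=[\ln(4|\zeta|/\ell)]_+$. Every reported point has $|y|\ge8\ell/9$, so $\Phi$ equals $\ln|X|$ plus a constant throughout the ball. We apply Dynkin's formula up to $T'$. All moments of $\sup_{\theta\le1}|X_\theta|$ are bounded, so by the Cauchy--Schwarz inequality the mean increases of $\Phi$ and $|X|^2$ between $T'$ and $T$ are at most $o(1)$ as $M\to\infty$. Fixing $M$ large enough in terms of $\epsilon$, we obtain
\begin{align}
 \langle\Phi_T-\Phi_0\rangle&\le-c(\beta+2-d),\label{eq:drift}\\
 \langle|X_T|^2\rangle&\le(1-c)|X_0|^2\quad\text{if }\beta=12.\label{eq:contract}
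\end{align}
The same moment bound shows that, in one leg, the positive parts of the changes in $\Phi$ and in the reported radial index $j$ have means at most $C$.

\medskip
\noindent\textit{One return.} Use up to $n_1$ weak legs with $\beta=\epsilon$, followed by up to $n_2$ strong legs with $\beta=12$. If the swimmer is still not home, abort by setting $D=0$ for the rest of the protocol. Since $\Phi\ge0$ and initially $\Phi\le\ln8$, summing Eq.~\eqref{eq:drift} bounds the mean number of legs by $C/\kappa$, for all $n_1$ and $n_2$.

In the same way, the mean number of strong legs is at most $C\langle\Phi\,\mathbf 1_{\text{not home}}\rangle$, evaluated after $n_1$ legs. This tends to zero as $n_1\to\infty$ by dominated convergence. Indeed, an unlimited sequence of weak legs ends after at most $C/\kappa$ legs on average, and $\Phi$ is dominated by $\ln8$ plus the sum of its positive increments, which has finite mean. For large $n_1$, the mean work of a return is thus at most $C\epsilon^2/\kappa+\epsilon\le C\epsilon$.

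For fixed $n_1$, the second moment of $\zeta$ after the weak legs is finite, because each leg multiplies it by at most $C$. By Eq.~\eqref{eq:contract}, $\langle|\zeta|^2\mathbf 1_{\text{abort}}\rangle\to0$ as $n_2\to\infty$. After an abort we have $|x|\le|\zeta|+1\le(1+n)|\zeta|$. Aborts therefore contribute arbitrarily little to the inaccuracy.

The information is at most the entropy of the record, which is at most the mean length of any prefix code for it. The first reading of a return has a bounded number of possible values. For each leg, we encode $T$ in $C(1+\text{level of }T)$ bits, which determines all its checks. We encode the following reading in $C$ bits if it is ``home'', and otherwise in $C(1+|\Delta j|)$ bits, where $\Delta j$ is the change of the radial index. The first reported radius is at most $16\ell/7$ and none is below $8\ell/9$, so $\sum|\Delta j|\le C+2\sum(\Delta j)_+$. By Eq.~\eqref{eq:level} and the bound on the number of legs, the mean code length of a return is at most $C/\kappa$.

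\medskip
\noindent\textit{Timing.} Give each possible leg a fixed time slot of length $\delta$, with $D=|y|^2/\delta$ until the leg stops and with the reading at the end of the slot. The measurement times are then finite in number and fixed in advance. Each leg has $\int D\,\dd t\le|y|^2$ and $\int|v|\,\dd t\le12|y|$, so the protocol is admissible. The second moments of $\zeta$ during returns are bounded independently of $\delta$, and the contribution of the returns to the inaccuracy vanishes as $\delta\to0$. At all other times $|x|\le2\ell$, unless there has been an abort. The inaccuracy can thus be made smaller than $5/n^2$. Summing the work and the information over the returns proves Lemma~\ref{lem:ratchet}.

\end{document}
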